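\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks
\DeclareMathOperator{\Tr}{tr}
\newcommand{\V}{\mathbf{V}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\deff}{d_{\mathrm{eff}}}

\title{A Note on the Worst-Case Error of the \\ C$^2$UCB Determinant Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{oetomo2019note} refuted a determinant identity from the analysis of the C$^2$UCB bandit and replaced it by an inequality. We ask how wrong the identity can be. Under the assumptions of that analysis, its two sides differ by a factor less than $(4/e)^d$, whatever the horizon and the number of arms played, and the base $4/e$ is optimal. For any regularisation we find the exact worst case when the super arm size divides or exceeds the dimension $d$. The reason is that the identity becomes true after a bounded shift of the ridge. We also obtain the worst case, with its leading constant, for nearly co-linear contexts.
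\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\V$ be a $d\times d$ positive definite matrix. For each round $t\in[n]$, let $\x_t(i)\in\mathbb{R}^d$, $i\in S_t$, be the contexts of the $|S_t|\le k$ arms played. Put $\V_0=\V$ and
\[
\A_t=\sum_{i\in S_t}\x_t(i)\x_t(i)^T,\qquad \V_t=\V_{t-1}+\A_t,\qquad
\tau_t=\sum_{i\in S_t}\|\x_t(i)\|^2_{\V_{t-1}^{-1}},\qquad P_n=\det(\V)\prod_{t=1}^n(1+\tau_t)\;.
\]
The regret analysis of C$^2$UCB by \citet{qin2014contextual} relied on the identity $\det(\V_n)=P_n$. \citet{oetomo2019note} disproved it and repaired the analysis as follows.

\begin{lemma}[\citealp{oetomo2019note}]\label{lemma:source}
The gap $G_n=\det(\V_n)/P_n$ is at least $1$. It equals $1$ when the contexts within each round are co-linear.
\end{lemma}

The proof discards non-negative terms in every round, and these losses multiply. How large can $G_n$ become? We assume throughout that $\|\x_t(i)\|_2\le1$ and $\V\succeq\lambda\I$ for some $\lambda>0$. The C$^2$UCB analysis also requires $\lambda\ge k$; our theorems do not. Define
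\[
r=\min\{k,d\},\qquad h=\frac kr,\qquad D_n(s)=\frac{\det(\V_n+s\I)}{\det(\V+s\I)},\qquad C(v)=\prod_{j=0}^{r-1}\Big(1+\frac{jh}{v}\Big)^{1/r}\;.
\]
The refuted identity reads $\prod_t(1+\tau_t)=D_n(0)$. Our first result says that it only has the ridge wrong.

\begin{theorem}\label{thm:shift}
We have
\begin{equation}\label{eq:shift}
\prod_{t=1}^n(1+\tau_t)\;\ge\;\prod_{j=0}^{r-1}D_n(jh)^{1/r}\;\ge\;D_n\Big(\frac{k-h}{2}\Big)\;.
\end{equation}
Hence $\prod_t(1+\tau_t)=D_n(s)$ for some $s\in[0,(k-h)/2]$, which depends on the instance. For each $d$ and $k$, no shift smaller than $(k-h)/2$ gives a lower bound that is valid for all $\V$ and all contexts.
\end{theorem}

This determines the worst case. Let $\deff=\Tr(\V_n^{-1}(\V_n-\V))<d$ be the effective dimension. Let $G^*$ be the supremum of $G_n$ over all horizons, all $\V\succeq\lambda\I$ and all contexts, with $d,k,\lambda$ fixed.

\begin{theorem}\label{thm:gap}
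\begin{enumerate}
\item[(a)] $G_n\le\big(C(\lambda)/C(\lambda+nk/d)\big)^d$ and $G_n\le C(\lambda)^{\deff}$.
\item[(b)] If $k\ge d$ or $k$ divides $d$, then $G^*=C(\lambda)^d$. If $k\ge d$, the first bound in (a) is attained for every $n$.
\item[(c)] In all other cases, $(1+k/\lambda)^{-k/(8\lambda(\lambda+k+1))}\,C(\lambda)^d\le G^*\le C(\lambda)^d$.
\end{enumerate}
\end{theorem}

Now $\log C(k)$ is a left Riemann sum, with $r$ terms, for $\int_0^1\log(1+u)\,du=\log(4/e)$. So whenever $\lambda\ge k$,
\begin{equation}\label{eq:headline}
P_n\;\le\;\det(\V_n)\;\le\;(4/e)^{\deff}\,P_n\;,
\end{equation}
and taking $d=k=\lambda\to\infty$ in (b) shows that $4/e\approx1.47$ cannot be lowered. For $\lambda\ge k$ the two bounds in (c) are within $2\%$ of each other, since there $k\ge2$ and their ratio is at least $2^{-1/40}$.

Our last theorem makes the equality condition of Lemma~\ref{lemma:source} quantitative.

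\begin{theorem}\label{thm:stable}
Let $0<\eta\le1$. Suppose that each round $t$ has a line $L_t$ through the origin with $\sum_{i\in S_t}\operatorname{dist}(\x_t(i),L_t)^2\le\eta k$. Then
\[
\log G_n\le\frac{\eta k}{\lambda}\Big[(d-1)\log\frac1\eta+d+1+\frac k\lambda\Big]\;.
\]
For fixed $d,k\ge2$ and $\lambda$, the supremum of $\log G_n$ over such instances is $(d-1)\frac k\lambda\,\eta\log\frac1\eta+O(\eta)$ as $\eta\to0$.
\end{theorem}

Section~\ref{sec:examples} gives the examples behind all the claims of sharpness. The inequalities are proved in Sections~\ref{sec:proof} and~\ref{sec:stable}. Section~\ref{sec:implications} draws consequences for C$^2$UCB, and Section~\ref{sec:discussion} identifies the cases of equality.

Inequalities like Lemma~\ref{lemma:source} recur whenever a moment matrix receives several contexts at once, as in combinatorial \citep{takemura2021near}, multinomial logistic \citep{lee2024improved} and parallel Gaussian process bandits \citep{takeno2026improved}. Those works bound context norms from above by determinants, and we know of no earlier study of the opposite gap $G_n$. The closest tools are the determinant--trace inequality \citep[Lemma~10]{abbasi2011improved}, whose AM--GM step we reuse, and the potential $\Tr(\V_t^{-1})$ of \citet{carpentier2020elliptical} and \citet{zhu2026prior}. That potential can be adapted to give the horizon-free bound $G_n\le e^{dk/\lambda}$, as we note in Section~\ref{sec:stable}. This is exponential in $k/\lambda$, whereas $C(\lambda)^d\le(1+k/(2\lambda))^d$.

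\paragraph{Notation.} Eigenvalues $\lambda_1(\cdot)\le\dots\le\lambda_d(\cdot)$ are in increasing order, $\preceq$ is the positive semi-definite order, and $\|\mathbf{a}\|^2_{\M}=\mathbf{a}^T\M\mathbf{a}$. Thus $\tau_t=\Tr(\V_{t-1}^{-1}\A_t)$. We write $\ell_t=\log(G_t/G_{t-1})$, with $G_0=1$, and $\varphi=\log C$. The function $\varphi$ is convex and non-increasing, and tends to $0$ at infinity. By Weyl's inequalities, each $\lambda_i(\V_t)$ is non-decreasing in $t$.

\paragraph{Realisable Rounds.} Each $\A_t$ has rank at most $r$ and trace at most $k$. Conversely, any $\A\succeq0$ of rank at most $k$ and trace $k$ arises from $k$ unit contexts. Indeed, write $\A=\X\X^T$ with $\X$ of size $d\times k$. By the Schur--Horn theorem \citep{horn1954doubly}, there is an orthogonal $\mathbf{Q}$ such that $\mathbf{Q}^T\X^T\X\mathbf{Q}$ has constant diagonal, and the columns of $\X\mathbf{Q}$ are the required contexts.

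\section{The Worst Counterexamples}\label{sec:examples}
The smallest case already shows the phenomenon.

\begin{example}
Take $d=k=2$ and $\V=2\I$, and play the basis vectors $\e_1,\e_2$ in every round. Then $\det(\V_n)=(n+2)^2$ and $P_n=4\prod_{t=1}^n\frac{t+3}{t+1}=\frac23(n+2)(n+3)$. The identity fails in every round, yet $G_n=\frac32\cdot\frac{n+2}{n+3}$ increases only to $\frac32=C(2)^2$.
\end{example}

\begin{example}\label{ex:cyclic}
Take $\V=\lambda\I$. Cut the sequence $1,\dots,d,1,\dots,d,\dots$ into consecutive blocks $J_1,J_2,\dots$ of length $r$, and let $\A_t=h\sum_{i\in J_t}\e_i\e_i^T$. Writing $\V_{t-1}=\operatorname{diag}(v_1,\dots,v_d)$, we have
\[
\ell_t=\sum_{i\in J_t}\log\Big(1+\frac h{v_i}\Big)-\log\Big(\frac1r\sum_{i\in J_t}\Big(1+\frac k{v_i}\Big)\Big)\;.
\]
The definition of $C$ gives $\varphi(v)-\varphi(v+h)=\log(1+h/v)-\frac1r\log(1+k/v)$. Summing over rounds,
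\[
\log G_n=d\varphi(\lambda)-\sum_{i=1}^d\varphi(\lambda_i(\V_n))-\sum_{t=1}^n\delta_t\;,\qquad
\delta_t=\log\Big(\frac1r\sum_{i\in J_t}\Big(1+\frac k{v_i}\Big)\Big)-\frac1r\sum_{i\in J_t}\log\Big(1+\frac k{v_i}\Big)\;.
\]
The middle term vanishes as $n\to\infty$. If $J_t$ lies within one pass through $1,\dots,d$, then the $v_i$ with $i\in J_t$ coincide and $\delta_t=0$. When $r$ divides $d$ this holds in every round, so $G_n\to C(\lambda)^d$. When $k\ge d$ we also have $\V_n=(\lambda+nk/d)\I$. This gives the lower bounds in Theorem~\ref{thm:gap}(b).

Otherwise $r=k<d$ and $h=1$. Number the passes from $0$. For each $q\ge0$, at most one block meets both passes $q$ and $q+1$, and in that block $v_i\in\{\lambda+q,\lambda+q+1\}$. The lemma of \citet{hoeffding1963probability} states that $\log\mathbb{E}e^Z-\mathbb{E}Z\le\Delta^2/8$ if $Z$ lies in an interval of length $\Delta$. So that block has $\delta_t\le\Delta_q^2/8$, where
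\[
\Delta_q=\log\Big(1+\frac{k}{\lambda+q}\Big)-\log\Big(1+\frac{k}{\lambda+q+1}\Big)=\log\Big(1+\frac{k}{(\lambda+q)(\lambda+q+k+1)}\Big)\le\frac{k}{\lambda(\lambda+k+1)}\;.
\]
Since $\sum_q\Delta_q=\log(1+k/\lambda)$, we get $\sum_t\delta_t\le\frac{k\log(1+k/\lambda)}{8\lambda(\lambda+k+1)}$. This is the lower bound in Theorem~\ref{thm:gap}(c).

Finally, consider the first round alone, for any $d$ and $k$. For fixed $s$, as $\lambda\to\infty$,
\[
\log(1+\tau_1)-\log D_1(s)=\log\Big(1+\frac k\lambda\Big)-r\log\Big(1+\frac h{\lambda+s}\Big)=\frac{k}{\lambda^2}\Big(s-\frac{k-h}2\Big)+O(\lambda^{-3})\;.
\]
This is eventually negative if $s<(k-h)/2$, so the shift in Theorem~\ref{thm:shift} cannot be reduced.
\end{example}

\begin{example}\label{ex:thin}
Let $d,k\ge2$ and $\eta<1/d$. Put $b=(1-\eta)k$ and $c=(d-1)\eta k$, so that $c<b$. Take $\V=\lambda\I$ and $\A_t=b\,\e_{i_t}\e_{i_t}^T+\eta k\,\e_d\e_d^T$, where $i_t$ cycles through $1,\dots,d-1$. The hypothesis of Theorem~\ref{thm:stable} holds with $L_t$ spanned by $\e_{i_t}$. Let $\beta$ and $\gamma$ be the contributions of the two terms of $\A_t$ to $\tau_t$, and let $q=\lceil t/(d-1)\rceil$. Then
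\[
\ell_t=-\log\Big(1-\frac{\beta}{1+\beta}\cdot\frac{\gamma}{1+\gamma}\Big)\ge\frac{b}{\lambda+qb}\cdot\frac{\eta k}{\lambda+t\eta k}\ge\frac1{d-1}\cdot\frac{bc}{(\lambda+qb)(\lambda+qc)}\;.
\]
Each $q\ge1$ occurs $d-1$ times, and therefore
\[
\lim_{n\to\infty}\log G_n\ge\int_1^\infty\frac{bc\,dq}{(\lambda+qb)(\lambda+qc)}=\frac{bc}{\lambda(b-c)}\log\frac{b(\lambda+c)}{c(\lambda+b)}\ge\frac{(d-1)\eta k}{\lambda}\log\frac{1}{\eta d(1+k/\lambda)}\;.
\]
This is the lower bound in Theorem~\ref{thm:stable}.
\end{example}

\section{Proof of Theorems~\ref{thm:shift} and~\ref{thm:gap}}\label{sec:proof}
Fix a round $t$, and for $s\ge0$ let $\tau_t(s)=\Tr((\V_{t-1}+s\I)^{-1}\A_t)$. Work in an orthonormal eigenbasis of $\V_{t-1}$, with eigenvalues $v_i$, and let $a_i\ge0$ be the diagonal entries of $\A_t$ in that basis. Since $\sum_ia_i\le k$, we may define a random variable $U$ by giving the value $1/v_i$ probability $a_i/k$ for each $i$, and giving $0$ the remaining probability. Then $\mathbb{E}U=\tau_t/k$, and Jensen's inequality for the concave function $u/(1+su)$ yields
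\begin{equation}\label{eq:jensen}
\tau_t(s)=k\,\mathbb{E}\frac{U}{1+sU}\le\frac{\tau_t}{1+s\tau_t/k}\;.
\end{equation}
The matrix $(\V_{t-1}+s\I)^{-1}\A_t$ has non-negative eigenvalues, at most $r$ of them non-zero, and their sum is $\tau_t(s)$. Apply the AM--GM inequality and then \eqref{eq:jensen} at $s=jh$, where $s/k=j/r$:
\begin{equation}\label{eq:amgm}
\Big(\frac{\det(\V_t+jh\I)}{\det(\V_{t-1}+jh\I)}\Big)^{1/r}\le1+\frac{\tau_t(jh)}r\le1+\frac{\tau_t/r}{1+j\tau_t/r}=\frac{1+(j+1)\tau_t/r}{1+j\tau_t/r}\;.
\end{equation}
The right side telescopes over $j=0,\dots,r-1$ to exactly $1+\tau_t$. The left side telescopes over $t$ to $D_n(jh)^{1/r}$. Taking both products proves the first inequality in \eqref{eq:shift}.

Next, write
\begin{equation}\label{eq:spectral}
\log D_n(s)=\sum_{i=1}^d\log\frac{\lambda_i(\V_n)+s}{\lambda_i(\V)+s}\;.
\end{equation}
Each summand is convex in $s\ge0$, because $\lambda_i(\V_n)\ge\lambda_i(\V)$. The shifts $jh$ have mean $(k-h)/2$, so the second inequality in \eqref{eq:shift} follows. Lemma~\ref{lemma:source} gives $\prod_t(1+\tau_t)\le D_n(0)$, and the intermediate value theorem supplies the shift $s$. With Example~\ref{ex:cyclic}, this proves Theorem~\ref{thm:shift}. \qed

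\medskip
For Theorem~\ref{thm:gap}, combine \eqref{eq:shift} and \eqref{eq:spectral} to obtain
\begin{equation}\label{eq:potential}
\log G_n\le\frac1r\sum_{j=0}^{r-1}\log\frac{D_n(0)}{D_n(jh)}=\sum_{i=1}^d\big[\varphi(\lambda_i(\V))-\varphi(\lambda_i(\V_n))\big]\;.
\end{equation}
The increments $b_i=\lambda_i(\V_n)-\lambda_i(\V)$ are non-negative and sum to at most $nk$. By convexity, $\varphi(v)-\varphi(v+b_i)$ is non-increasing in $v$. Hence the right side of \eqref{eq:potential} is at most
\[
\sum_{i=1}^d[\varphi(\lambda)-\varphi(\lambda+b_i)]\le d\,[\varphi(\lambda)-\varphi(\lambda+nk/d)]\;,
\]
using Jensen's inequality and monotonicity of $\varphi$. This is the first bound in (a).

For the second, let $\B=\V_n-\V$, and let $\mu_i\ge0$ be the eigenvalues of $\V^{-1}\B$, so that $\deff=\sum_i\mu_i/(1+\mu_i)$. With $u=\log(1+s/\lambda)$ we have $\V+s\I\preceq e^u\V$. Thus
\[
\log D_n(s)=\log\det\big(\I+\B^{1/2}(\V+s\I)^{-1}\B^{1/2}\big)\ge\sum_{i=1}^d\log(1+\mu_ie^{-u})\ge\log D_n(0)-u\,\deff\;,
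\]
where the last step bounds a convex function of $u$ by its tangent at $0$. Substituting $s=jh$ into the middle expression of \eqref{eq:potential} gives $\log G_n\le\deff\,\varphi(\lambda)$. This proves (a), and (b) and (c) follow from Example~\ref{ex:cyclic}. \qed

\section{Proof of Theorem~\ref{thm:stable}}\label{sec:stable}
We need a higher-rank form of the trace-inverse estimate that \citet{zhu2026prior} use for rank-one updates.

\begin{lemma}\label{lemma:trace}
Let $\W\succ0$ and $\A\succeq0$, with $\Tr(\A)\le a$, and put $z=\Tr(\W^{-1}\A)$. Then
$\frac{z^2}{1+z}\le a\,[\Tr(\W^{-1})-\Tr((\W+\A)^{-1})]$.
\end{lemma}
\begin{proof}
Write $\A=\X\X^T$. Since $\X^T\W^{-1}\X\preceq z\I$, Woodbury's identity gives
\[
\W^{-1}-(\W+\A)^{-1}=\W^{-1}\X(\I+\X^T\W^{-1}\X)^{-1}\X^T\W^{-1}\succeq\frac{\W^{-1}\A\W^{-1}}{1+z}\;.
\]
Take traces and use the Cauchy--Schwarz inequality $z^2\le\Tr(\A)\Tr(\W^{-2}\A)$.
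\end{proof}

As $\ell_t\le\tau_t-\log(1+\tau_t)\le\tau_t^2/(1+\tau_t)$, the lemma gives the bound $\log G_n\le dk/\lambda$ mentioned in Section~\ref{sec:intro}. We now bring in the lines $L_t$.

If the unit vector $\mathbf{u}$ spans $L_t$, the hypothesis reads $\Tr(\A_t)-\mathbf{u}^T\A_t\mathbf{u}\le\eta k$, and so $\Tr(\A_t)-\lambda_d(\A_t)\le\eta k$. Splitting off a top eigenvector gives $\A_t=\B_t+\E_t$, where $\B_t,\E_t\succeq0$, the rank of $\B_t$ is at most one, and $\Tr(\E_t)\le\eta k$. Let $\gamma_t=\Tr(\V_{t-1}^{-1}\E_t)\le\tau_t$. The matrix determinant lemma gives
\[
\frac{\det(\V_t)}{\det(\V_{t-1})}=(1+\tau_t-\gamma_t)\det\big(\I+(\V_{t-1}+\B_t)^{-1}\E_t\big)\le(1+\tau_t-\gamma_t)\,e^{\gamma_t}\;.
\]
Choose the shift $s=\lambda/\eta-\lambda$, and abbreviate $\sigma_t=\tau_t(s)\le\tau_t$. Then
\begin{equation}\label{eq:split}
\ell_t\le\gamma_t+\log\Big(1-\frac{\gamma_t}{1+\tau_t}\Big)\le\frac{\gamma_t\tau_t}{1+\tau_t}=\frac{\gamma_t\sigma_t}{1+\tau_t}+\gamma_t\,\frac{\tau_t-\sigma_t}{1+\tau_t}\;.
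\end{equation}
We sum the last two terms separately.

For the first, apply Lemma~\ref{lemma:trace} to $(\V_{t-1},\E_t)$, noting that $\V_{t-1}+\E_t\preceq\V_t$, and also to $(\V_{t-1}+s\I,\A_t)$. Both sums telescope, so
\begin{equation}\label{eq:first}
\sum_{t=1}^n\frac{\gamma_t\sigma_t}{1+\tau_t}\le\frac12\sum_{t=1}^n\frac{\gamma_t^2}{1+\gamma_t}+\frac12\sum_{t=1}^n\frac{\sigma_t^2}{1+\sigma_t}\le\frac{\eta kd}{2\lambda}+\frac{kd}{2(\lambda+s)}=\frac{\eta kd}{\lambda}\;.
\end{equation}

For the second, write $\A_t=\X\X^T$, $\M=\X^T\V_{t-1}^{-1}\X$ and $\M'=\X^T(\V_{t-1}+s\I)^{-1}\X$. These satisfy $0\preceq\M'\preceq\M\preceq\tau_t\I$. Let $g(v)=\log(1+s/v)$. Concavity of $\log\det$, followed by the identity $\det(\I+\X^T\W^{-1}\X)=\det(\W+\X\X^T)/\det(\W)$, gives
\[
\frac{\tau_t-\sigma_t}{1+\tau_t}\le\Tr\big((\I+\M)^{-1}(\M-\M')\big)\le\log\frac{\det(\I+\M)}{\det(\I+\M')}=\sum_{i=1}^d\big[g(\lambda_i(\V_{t-1}))-g(\lambda_i(\V_t))\big]\;.
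\]
Every summand on the right is non-negative. Put $w_t=\lambda_1(\V_t)$, multiply by $\gamma_t\le\eta k/w_{t-1}\le\eta k/\lambda$, and sum over $t$. Each index $i\ge2$ contributes at most $(\eta k/\lambda)g(\lambda)=(\eta k/\lambda)\log(1/\eta)$.

The index $i=1$ contributes no logarithm, because $\gamma_t$ must shrink as the smallest eigenvalue grows. Indeed, $|g'(v)|\le1/v$ and $w_t\le w_{t-1}+k\le(1+k/\lambda)w_{t-1}$, so
\[
\sum_{t=1}^n\frac{g(w_{t-1})-g(w_t)}{w_{t-1}}\le\sum_{t=1}^n\frac{w_t-w_{t-1}}{w_{t-1}^2}\le\Big(1+\frac k\lambda\Big)\sum_{t=1}^n\Big(\frac1{w_{t-1}}-\frac1{w_t}\Big)\le\frac{1+k/\lambda}{\lambda}\;.
\]
The second term of \eqref{eq:split} therefore sums to at most $\frac{\eta k}{\lambda}[(d-1)\log(1/\eta)+1+k/\lambda]$. Adding \eqref{eq:first} proves the upper bound, and Example~\ref{ex:thin} matches it up to $O(\eta)$. \qed

\section{Implications of Theorem~\ref{thm:gap}}\label{sec:implications}
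Take $\lambda\ge k$. The repaired proof of \citet[Lemma~4.2]{qin2014contextual} is the chain $\sum_t\tau_t\le2\sum_t\log(1+\tau_t)\le2\log D_n(0)$, whose second step is Lemma~\ref{lemma:source}. By \eqref{eq:headline}, on every trajectory
\[
0\le2\log D_n(0)-2\sum_{t=1}^n\log(1+\tau_t)\le2\log(4/e)\,\deff\le0.78\,\deff\;,
\]
while $2\log D_n(0)$ can grow like $2d\log n$. Restoring all the discarded terms thus cannot improve the leading term of the regret bound, however diverse the super arms are. When $\V=\lambda\I$ only the span of the played contexts matters, so \eqref{eq:headline} also holds for kernel features in a Hilbert space.

The determinant $\det(\V_n)$ does not depend on how the contexts are ordered or grouped into rounds, but $P_n$ does. By \eqref{eq:headline}, any reordering, or regrouping into super arms of size at most $k$, changes $P_n$ by a factor of at most $(4/e)^{\deff}$.

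We can also compare a run with one that has no diversity within rounds. Replace each super arm by $|S_t|$ copies of one of its arms, drawn uniformly and independently across rounds. Let $\widetilde\V_n$ be the resulting moment matrix. Its expected determinant refines Lemma~\ref{lemma:source}.

\begin{lemma}\label{lemma:sample}
For every $\V\succ0$, we have $P_n\le\mathbb{E}\det(\widetilde\V_n)\le\det(\V_n)$.
\end{lemma}
\begin{proof}
We have $\widetilde\V_n=\V+\sum_t\y_t\y_t^T$ for independent vectors $\y_t$ with $\mathbb{E}\y_t\y_t^T=\A_t$. For fixed $\W\succ0$,
\[
\mathbb{E}\det(\W+\y_t\y_t^T)=\det(\W)\big(1+\Tr(\W^{-1}\A_t)\big)\le\det(\W+\A_t)
\]
by Lemma~\ref{lemma:source}. Applying this to one round at a time gives the upper bound. The equality in this display also shows that $\mathbb{E}\det(\widetilde\V_n)$ depends on the law of $\y_t$ only through $\A_t$, as observed by \citet{marcus2015interlacing}.

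We prove the lower bound by induction on $n$, for all $\V$ at once. The case $n=0$ is trivial, and a first round with $\A_1=0$ can be deleted. Otherwise, change the law of $\y_1$ so that it equals $\sqrt{\tau_1}\,\x_1(i)/\|\x_1(i)\|_{\V^{-1}}$ with probability $\|\x_1(i)\|^2_{\V^{-1}}/\tau_1$, for each non-zero context. This preserves $\A_1$ and makes $\det(\V+\y_1\y_1^T)=(1+\tau_1)\det(\V)$ deterministic. The induction hypothesis gives
\[
\mathbb{E}\det(\widetilde\V_n)\ge(1+\tau_1)\det(\V)\,\mathbb{E}F(\V+\y_1\y_1^T),\qquad
F(\W)=\prod_{t=2}^n\Big(1+\sum_{i\in S_t}\|\x_t(i)\|^2_{(\W+\V_{t-1}-\V_1)^{-1}}\Big)\;.
\]
For $\x\ne\mathbf{0}$, the function $1/(\x^T\W^{-1}\x)=\min\{\mathbf{z}^T\W\mathbf{z}:\mathbf{z}^T\x=1\}$ is positive and concave in $\W\succ0$. So $\x^T\W^{-1}\x$ is log-convex. Sums and products of log-convex functions are log-convex, hence $F$ is convex. Jensen's inequality now gives $\mathbb{E}F(\V+\y_1\y_1^T)\ge F(\V_1)=\prod_{t=2}^n(1+\tau_t)$.
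\end{proof}

Together with Theorem~\ref{thm:gap}, this gives $\mathbb{E}\det(\widetilde\V_n)\ge C(\lambda)^{-\deff}\det(\V_n)$ for every $\lambda>0$. Measured by the determinant, diversity within rounds is worth only a bounded factor over the whole run.

\section{Discussion}\label{sec:discussion}
The proof in Section~\ref{sec:proof} shows when the first inequality in \eqref{eq:shift} is an equality. If $r=1$ it always is, and we recover the classical identity for rank-one updates. Let $r\ge2$, and consider a round with $\A_t\ne0$. Equality in \eqref{eq:jensen} at $s=h$ forces $U$ to be constant, so $\Tr(\A_t)=k$ and the range of $\A_t$ lies in one eigenspace of $\V_{t-1}$. Equality in the AM--GM step of \eqref{eq:amgm} then forces $r$ equal non-zero eigenvalues. These conditions are also sufficient. Equality therefore holds exactly when each non-zero round plays $k$ unit vectors that form a tight frame for an $r$-dimensional subspace of an eigenspace of $\V_{t-1}$. This is the opposite extreme to the co-linear rounds of Lemma~\ref{lemma:source}.

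The bound on the context norms cannot be replaced by $\tau_t\le1$, although that condition suffices for the chain in Section~\ref{sec:implications}. With $d=k=2$ and $\A_t=\V_{t-1}/2$, every $\tau_t$ equals $1$ and $G_n=(9/8)^n$.

When $k<d$ and $k$ does not divide $d$, we have not found $G^*$ exactly. Theorem~\ref{thm:gap}(c) locates it up to a factor independent of $d$, so $C(\lambda)$ is still the optimal base as $d\to\infty$.

\end{document}
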